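\documentclass{llncs}
\usepackage{amssymb,amsmath,stmaryrd}
\newcommand\HFLZ{\ensuremath{\mathrm{HFL}_{\mathbf{Z}}}}
\newcommand\HFLD{\ensuremath{\mathrm{HFL}^{\downarrow}}}
\newcommand\HFLDN{\ensuremath{\mathrm{HFL}^{\downarrow}_{\mathbf{N}}}}
\newcommand\Nat{\mathbb{N}}
\newcommand\data{\mathtt{data}}
\newcommand\nat{\mathtt{nat}}
\newcommand\sem[1]{\llbracket #1\rrbracket}
\newcommand\cn[1]{\overline{#1}}
\newcommand\C[1]{\mathsf{#1}}
\newcommand\X{\mathcal{X}}
\newcommand\G{\mathcal{G}}
\newcommand\B{\mathcal{B}}
\newcommand\T{\mathcal{T}}
\newcommand\D{\mathcal{D}}
\newcommand\lts{\mathtt{L}}
\newcommand\TRUE{\mathbf{true}}
\newcommand\FALSE{\mathbf{false}}
\newcommand\pick{\mathbf{pick}}
\newcommand\dec{\mathbf{dec}}
\newcommand\event{\mathbf{event}}
\newcommand\unit{(\,)}
\newcommand\nd{\mathbin{\Box}}
\newcommand\Ev{\mathbf{Ev}}
\newcommand\Fin{\mathbf{FinTraces}}
\newcommand\Inf{\mathbf{InfTraces}}
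\newcommand\Forest{\mathbf{Forest}}
\newcommand\rk{\mathit{rk}}
\newcommand\val{\mathit{val}}
\newcommand\dn{{\downarrow}}

\begin{document}

\title{Well-Founded Data of Infinite Height Can Replace Arithmetic in HFL Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Liveness proofs for functional programs rest on two kinds of information: higher-order control flow, which is decidable for finite data, and well-foundedness of data, whose size-change abstraction is decidable for first-order programs. We determine the power of their combination. We consider data that can only be chosen arbitrarily, passed around, and replaced by something smaller. Over every well-founded domain of infinite height, higher-order modal fixpoint logic (HFL) with such data expresses every property expressible in HFL with computable integer arithmetic. For the fragment without least fixpoints, we identify the many-one degree of validity over each such domain. It is \(\Sigma^1_1\)-complete at height \(\omega\) and \(\Sigma^1_2\)-complete at every uncountable height. For simply-typed nondeterministic programs that can only pick, pass around and decrement natural numbers, regular safety properties are decidable. Nevertheless, their sets of infinite traces are exactly the \(\Sigma^1_1\) sets, as with full arithmetic, and their termination problem is \(\Pi^1_1\)-complete. Programs of order 9 suffice for both results.
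\end{abstract}

\section{Introduction}
\label{sec:intro}

Liveness proofs for functional programs rest on two kinds of information, each with a decidable theory of its own. One is the control flow of higher-order functions. When data are finite, it is analyzed exactly by model checking of higher-order recursion schemes (HORS)~\cite{Ong06} or of higher-order modal fixpoint logic (HFL)~\cite{VV04}. The other is the well-foundedness of data. It is exploited by the size-change principle, whose abstract termination problem is PSPACE-complete for first-order programs~\cite{LJB01}.

Kobayashi, Tsukada and Watanabe~\cite[Appendix~H]{KTW18} observed that abstracting a program to a HORS discards the second kind of information, so that the model checker is of little help with liveness. They reduced verification instead to \HFLZ{}, an extension of HFL that retains all of integer arithmetic and is undecidable. Their observation suggests an intermediate design: keep the control flow exact, and remember nothing about the data except that they cannot decrease forever.

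We show that the resulting logic is already as expressive as \HFLZ{}, over any well-founded domain that has descending chains of every finite length. The logic, called \HFLD{}, adds two constructs to HFL. The formula \(\exists x.\varphi\) chooses an arbitrary value, and \(\exists y\prec x.\varphi\) chooses a value below \(x\). There are no constants, increments, equalities or zero tests. The corresponding \emph{descent programs} have \(\pick\), which supplies an arbitrary natural number, and \(\dec\), which decrements a number and aborts on zero. For example, let
\[ f\,x=\dec\;x\;(\lambda y.\,\event\ a;\,f\,y). \]
The program \(\pick\,f\) has an infinite run just if \(\exists x.(\nu F.\lambda x.\exists y\prec x.F\,y)\,x\) holds. This formula is false by well-foundedness, whereas the program obtained by erasing the numbers runs forever.

The idea of the construction is as follows. Higher-order functions already provide Church numerals with zero and successor, but simply-typed terms cannot compare them. We give a process that iterates two operations \(m\) and \(n\) times per round on a downward-closed set of pairs of data values. If \(m\le n\), it can go on forever. If \(m>n\), the pigeonhole principle makes the set shrink in every round, which well-foundedness does not allow forever. The existence of an infinite run is therefore an exact test for \(m\le n\). From this test we obtain the following results.
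\begin{enumerate}
\item[(i)] Every closed \HFLZ{} formula (with computable operations and predicates) can be translated to an \HFLD{} formula that is equivalent to it over all well-founded domains of infinite height. At height \(\omega\) the two logics are equally expressive (Theorem~\ref{th:main}).
\item[(ii)] The sets of infinite traces of descent programs are exactly the \(\Sigma^1_1\) sets, the same as for programs with full arithmetic. Termination of descent programs is \(\Pi^1_1\)-complete, although their regular safety properties are decidable (Theorem~\ref{th:traces} and Proposition~\ref{prop:safety}).
\item[(iii)] For \HFLD{} without least fixpoints, we identify the many-one degree of validity at every infinite height. The problem is decidable at finite heights, \(\Sigma^1_1\)-complete at infinite computable heights, and \(\Sigma^1_2\)-complete at uncountable heights (Theorem~\ref{th:height}).
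\end{enumerate}

Size-change analyses for higher-order programs~\cite{SJ05,JB08} work with a finite approximation of the control flow. By (ii), dropping the approximation gives a problem as hard as linear-time temporal verification with full arithmetic. By (iii), once conjunction is available, abstraction can even make verification strictly harder. Asking about all well-founded domains, as the size-change principle does, lifts the problem from the first level of the analytical hierarchy to the second.

Section~\ref{sec:logic} defines \HFLD{}, Section~\ref{sec:warm} describes the comparison process, and Section~\ref{sec:lang} defines descent programs. Section~\ref{sec:terms} expresses the process by terms that serve both as formulas and as programs. Sections~\ref{sec:elim}, \ref{sec:linear} and \ref{sec:height} present (i), (ii) and (iii). Sections~\ref{sec:related} and \ref{sec:conc} contain related work and concluding remarks. The longer proofs are in the appendices.

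\section{HFL with Descent}
\label{sec:logic}

\subsection{Syntax}
Formulas and types are given by:
\[
\begin{array}{rcl}
\varphi&::=&\TRUE\mid\FALSE\mid\varphi_1\lor\varphi_2\mid\varphi_1\land\varphi_2\mid\langle a\rangle\varphi\mid[a]\varphi\\
&\mid&X\mid\mu X^\tau.\varphi\mid\nu X^\tau.\varphi\mid\lambda X{:}\sigma.\varphi\mid\varphi_1\,\varphi_2\\
&\mid&\exists x.\varphi\mid\exists y\prec x.\varphi\\
&\mid&0\mid\varphi+1\mid\varphi_1\le\varphi_2\mid\exists n{:}\nat.\varphi\\[.5ex]
\tau&::=&\bullet\mid\sigma\to\tau\qquad\qquad\sigma::=\tau\mid\data\mid\nat.
\end{array}
\]
Formulas are simply typed in the evident way, with \(\bullet\) the type of propositions. On the third line, \(x\) and \(y\) are variables of type \(\data\), and variables are the only expressions of that type.

The first two lines form pure HFL, and the first three form \HFLD{}. The whole language, \HFLDN{}, is an intermediate step in our translations. The logic \HFLZ{}~\cite{KTW18} extends pure HFL with an argument type of integers, integer constants, operations and predicates. We fix finitely many operations and predicates, all computable and including \(+,-,=,<,\le\).

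A \emph{sentence} is a closed formula of type \(\bullet\). A formula is \emph{\(\nu\)-only} if it contains no \(\mu\). Base types have order \(0\), and \(\mathit{order}(\sigma\to\tau)=\max(\mathit{order}(\sigma)+1,\mathit{order}(\tau))\).

\subsection{Semantics}
A \emph{domain} is a nonempty set \(\X\) with a well-founded relation \(\prec\). The \emph{rank} of an element is \(\rk(x)=\sup\{\rk(y)+1\mid y\prec x\}\), and the \emph{height} of \(\X\) is \(\sup\{\rk(x)+1\mid x\in\X\}\). Natural numbers under predecessor, finite lists under tail, and finite trees under the proper subtree relation all have height \(\omega\). An ordinal \(\alpha\), regarded as the set of smaller ordinals under \(<\), has height \(\alpha\).

Let \(\lts\) be a finite labeled transition system (LTS) with state set \(U\). We put \(\D_\bullet=(2^U,\subseteq)\), and order \(\D_\data=\X\) and \(\D_\nat=\Nat\) by equality. The set \(\D_{\sigma\to\tau}\) consists of the monotone functions, ordered pointwise. Each \(\D_\tau\) is a complete lattice. The constructs of pure HFL and of arithmetic have their usual meaning~\cite{KTW18}, with a true comparison denoting \(U\) and a false one \(\emptyset\). Existential quantifiers denote unions; in particular,
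\[ \sem{\exists y\prec x.\varphi}(\rho)=\textstyle\bigcup_{d\prec\rho(x)}\sem{\varphi}(\rho[y\mapsto d]). \]
We write \(\sem{\varphi}_{\lts,\X}\) for the set of states denoted by a sentence. A sentence without modal operators is \emph{valid over \(\X\)} if it holds in the one-state LTS.

For an ordinal \(\alpha>0\), we also use the \emph{ordered semantics} \(\sem{\cdot}^{\alpha}_{\lts}\). It is defined like the semantics over \((\alpha,<)\), except that \(\D_\data=\alpha\) is ordered by \(\le\), so that functions must be monotone in their data arguments too. This is well defined because \(\exists y\prec x.\varphi\) is monotone in \(x\) whenever \(\varphi\) is. The next lemma, proved in Appendix~\ref{app:logic}, shows that only the height of a domain matters.

\begin{lemma}
\label{lem:rank}
If \(\X\) has height \(\alpha\), then \(\sem{\varphi}_{\lts,\X}=\sem{\varphi}^\alpha_\lts\) for every \HFLDN{} sentence \(\varphi\).
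\end{lemma}

\section{Warming Up}
\label{sec:warm}

We first describe the comparison process without any syntax. Let \(\alpha\) be an infinite ordinal, and order \(\alpha\times\alpha\) componentwise. A \emph{downset} is a downward-closed subset of \(\alpha\times\alpha\). We write \(\dn b\) for the set of pairs \(\le b\), and \(\dn A\) for the downward closure of a set \(A\). For a downset \(\G\), the following are downsets as well:
\[
\begin{array}{rcl}
\mathit{left}_p(\G)&=&\{(x,y)\in\G\mid x<p\},\\
\mathit{cut}_{p,q}(\G)&=&\{(x,y)\in\G\mid x\le p\mbox{ or }y<q\}.
\end{array}
\]

\begin{definition}
There are two kinds of moves on pairs of downsets:
\[
\begin{array}{lll}
\mbox{add:}&(\G,\B)\to(\G,\ \B\cup\dn b)&\mbox{ for }b\in\G,\\
\mbox{take:}\quad&(\G,\B)\to(\mathit{cut}_{p,q}(\G),\ \mathit{left}_p(\B))&\mbox{ for }(p,q)\in\B.
\end{array}
\]
We write \(\G\Rightarrow_{m,n}\G'\), and call this a \emph{round}, if \(n\) add moves followed by \(m\) take moves lead from \((\G,\emptyset)\) to \((\G',\B')\) for some \(\B'\).
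\end{definition}

\begin{example}
Let \(m=2\) and \(\G=\dn(5,5)\). If \(n=2\), we can add \((0,2)\) and \((1,1)\), and then take \((1,1)\) and \((0,2)\). Neither cut removes either pair, so the round can be repeated forever. If \(n=1\) and we add \((5,5)\), the second pair taken has first component at most \(4\). Its cut removes \((5,5)\) for good.
\end{example}

\begin{lemma}
\label{lem:process}
Let \(A_n=\{(i,n-i)\mid 0\le i<n\}\), and let \(\G\) be a downset.
\begin{enumerate}
\item[(a)] If \(m\le n\) and \(A_n\subseteq\G\), then \(\G\Rightarrow_{m,n}\G'\) for some \(\G'\supseteq A_n\).
\item[(b)] If \(m>n\) and \(\G\Rightarrow_{m,n}\G'\), then \(\G'\subsetneq\G\).
\item[(c)] If \(m>n\), there is no infinite sequence of rounds. For finite \(N\), at most \((N+1)^2\) successive rounds are possible from \(\dn(N,N)\).
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Add the \(n\) elements of \(A_n\), and take \((p,n-p)\) for \(p=m-1,\dots,0\). Each pair is available at its turn, since the first components decrease. Every \((i,n-i)\) survives every cut, since \(i\le p\) or \(n-i<n-p\).

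(b) Clearly \(\G'\subseteq\G\). Each of the \(m\) pairs taken lies below one of the \(n\) pairs added. Hence two of them, say \((p,q)\) and later \((p',q')\), lie below the same added pair \((x,y)\in\G\). Then \(p'<p\le x\) and \(q'\le y\), so \((x,y)\) does not survive \(\mathit{cut}_{p',q'}\).

(c) The second claim follows from (b). For the first, suppose that \(\G_0\supsetneq\G_1\supsetneq\cdots\), and choose \(b_i\in\G_i\setminus\G_{i+1}\). On some infinite subsequence the first components are non-decreasing, and there the second components cannot strictly decrease forever. Thus \(b_i\le b_j\) for some \(i<j\) (Dickson's lemma). As \(b_j\in\G_{i+1}\), we get \(b_i\in\G_{i+1}\), a contradiction.
\qed
\end{proof}

The process needs no tests on data. To produce an element of \(\mathit{left}_p(\G)\), one produces any \((x,y)\in\G\) and lowers \(x\) to \(\min(x,p')\) for some \(p'<p\). In formulas the minimum will be a conjunction. In programs it will be a concatenation of lists.

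\section{Target Language}
\label{sec:lang}

\subsection{Syntax and Typing}
We adapt the call-by-name language of~\cite{KTW18}. Fix a finite nonempty set \(\Ev\) of events, ranged over by \(a\). Terms and types are:
\[
\begin{array}{l}
t::=\unit\mid x\mid\lambda x.t\mid t_1\,t_2\mid\event\ a;t\mid t_1\nd t_2\mid\pick\;t\mid\dec\;t_1\,t_2\\
\kappa::=\star\mid\eta\to\kappa\qquad\qquad\eta::=\kappa\mid\data.
\end{array}
\]
The unit value, events and choice are typed at \(\star\). The two data operations are typed as \(\pick:(\data\to\star)\to\star\) and \(\dec:\data\to(\data\to\star)\to\star\).

A \emph{descent program} consists of mutually recursive definitions \(f\,\widetilde{x}=t\) with bodies of type \(\star\), and a main term of type \(\star\). Its order is the largest order of the type of a function symbol or subterm. Numerals \(n\in\Nat\), of type \(\data\), appear only at run time.

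\subsection{Operational Semantics}
The rules below apply at the root of a closed term of type \(\star\). Unlabeled steps are \emph{silent}.
\[
\begin{array}{ll}
\event\ a;t\stackrel{a}{\longrightarrow}t&
f\,\widetilde{u}\longrightarrow[\widetilde{u}/\widetilde{x}]t\quad(\mbox{for }f\,\widetilde{x}=t)\\
t_1\nd t_2\longrightarrow t_i\quad(i=1,2)\qquad\quad&
\pick\;t\longrightarrow t\,n\quad(n\in\Nat)\\
\dec\;(n{+}1)\;t\longrightarrow t\,n&
\dec\;0\;t\longrightarrow\unit\\
(\lambda x.t)\,u\,\widetilde{u}\longrightarrow([u/x]t)\,\widetilde{u}
\end{array}
\]
The sets \(\Fin(P)\subseteq\Ev^*\) and \(\Inf(P)\subseteq\Ev^\omega\) consist of the finite and the infinite event sequences produced by reduction sequences from the main term. The program \emph{terminates} if it has no infinite reduction sequence.

As far as these trace sets are concerned, descent programs form a fragment of the language of~\cite{KTW18}. Abstractions can be lifted to top-level definitions, \(\dec\) is a conditional, and \(\pick\) is a silent loop that counts upwards and stops nondeterministically.

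For finite traces, the numbers make no difference.

\begin{proposition}
\label{prop:safety}
Given a descent program \(P\) and a regular prefix-closed language \(L\), it is decidable whether \(\Fin(P)\subseteq L\).
\end{proposition}
\begin{proof}
Obtain \(P^-\) by replacing \(\data\) with \(\star\) and defining \(\pick\;k=k\,\unit\) and \(\dec\;x\,k=k\,\unit\). Every step of \(P\) is matched by \(P^-\), except for a decrement of zero, which is silent and final. Conversely, \(P\) matches a reduction sequence of \(P^-\) of length \(\ell\) by always picking \(\ell\), since after \(i\) steps all numerals are at least \(\ell-i\). So \(\Fin(P)=\Fin(P^-)\). For \(P^-\), the problem reduces to pure HFL model checking~\cite[Theorem~3]{KTW18}, which is decidable~\cite{VV04}.
\qed
\end{proof}

From now on we identify terms that are convertible by the \(\beta\)-rule and the two rules for \(\dec\), applied in any context. With the other constructs and the function symbols regarded as constants, these rules are confluent and strongly normalizing, as \(\dec\) is just a case distinction in G\"odel's system~T. A closed term of type \(\star\) therefore reaches, after finitely many such steps at the root, one of the forms \(\unit\), \(\event\ a;t\), \(t_1\nd t_2\), \(\pick\;t\) or \(f\,\widetilde{u}\). Convertible terms reach the same form, with convertible components. Hence the identification affects neither traces nor termination.

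\section{Comparing Church Numerals}
\label{sec:terms}

We now express rounds by \(\lambda\)-terms. The terms use a base type \(o\), a choice \(\oplus\) and a failure \(\C{fail}\). We specify them by a relation \(t\rhd\T\), read ``the outcomes of \(t\) are \(\T\)'', between a closed term of type \(o\) and a set of such terms. There are two readings.
\begin{itemize}
\item \emph{Formulas.} Here \((o,\oplus,\C{fail})=(\bullet,\lor,\FALSE)\). We fix an LTS and use the ordered semantics for \(\alpha\). Closed terms may contain constants for arbitrary semantic elements. We let \(t\rhd\T\) mean \(\sem{t}=\bigcup_{u\in\T}\sem{u}\).
\item \emph{Programs.} Here \((o,\oplus,\C{fail})=(\star,\nd,\unit)\). We let \(t\rhd\T\) mean that \(t\) reduces silently to each member of \(\T\), and that every infinite reduction sequence from \(t\) reaches a member of \(\T\) after zero or more silent steps.
\end{itemize}
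In both readings, \(\rhd\) respects \(\beta\)-conversion, and \(t\rhd\{t\}\), \(\C{fail}\rhd\emptyset\) and \(t_1\oplus t_2\rhd\{t_1,t_2\}\). Moreover,
\begin{equation}
\label{eq:comp}
\mbox{if }t\rhd\{u_i\mid i\in I\}\mbox{ and }u_i\rhd\T_i\mbox{ for all }i,\mbox{ then }t\rhd\textstyle\bigcup_{i\in I}\T_i.
\end{equation}

\begin{definition}
\label{def:impl}
An \emph{implementation of \(\alpha\)} consists of a type \(V\), a set of closed terms of type \(V\) called \emph{values}, a map \(\val\) from values to \(\alpha\), and closed terms \(\C{Any}\), \(\C{Min}\), \(\C{Pred}\). For all values \(v,w\), there must be sets of values \(Z,Z_v\) and a value \(z\) such that, for every closed \(k:V\to o\):
\begin{enumerate}
\item \(\C{Any}\;k\rhd\{k\,u\mid u\in Z\}\), and \(\val(Z)=\alpha\);
\item \(\C{Min}\;v\,w\,k\rhd\{k\,z\}\), and \(\val(z)=\min(\val(v),\val(w))\);
\item \(\C{Pred}\;v\,k\rhd\{k\,u\mid u\in Z_v\}\), and the downward closure of \(\val(Z_v)\) is \(\{\beta\mid\beta<\val(v)\}\).
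\end{enumerate}
\end{definition}

Fix an implementation, and define the types
\[ \C{Set}=(V\to V\to o)\to o,\quad \C{S}=\C{Set}\to\C{Set}\to o,\quad \C{N}=(\C{S}\to\C{S})\to\C{S}\to\C{S}. \]
A closed term \(G:\C{Set}\) \emph{represents} a downset \(\G\) if there is a set \(Y\) of pairs of values, whose image under \(\val\) is \(\G\), such that \(G\,k\rhd\{k\,v\,w\mid(v,w)\in Y\}\) for every closed \(k\). The Church numerals are \(\cn{n}=\lambda f\,K.f^n\,K:\C{N}\), with successor \(\C{Succ}=\lambda n\,f\,K.f\,(n\,f\,K)\). The following equations abbreviate closed, non-recursive \(\lambda\)-terms.
\[
\begin{array}{rcl}
\C{Empty}&=&\lambda k.\,\C{fail}\\
\C{All}&=&\lambda k.\,\C{Any}\,(\lambda x.\,\C{Any}\,(\lambda y.\,k\,x\,y))\\
\C{Box}\;p\,q&=&\lambda k.\,\C{All}\,(\lambda x\,y.\,\C{Min}\;x\,p\,(\lambda x'.\,\C{Min}\;y\,q\,(\lambda y'.\,k\,x'\,y')))\\
\C{Union}\;G\,H&=&\lambda k.\,G\,k\oplus H\,k\\
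\C{Left}\;p\,G&=&\lambda k.\,G\,(\lambda x\,y.\,\C{Pred}\;p\,(\lambda p'.\,\C{Min}\;x\,p'\,(\lambda x'.\,k\,x'\,y)))\\
\C{Cut}\;p\,q\,G&=&\lambda k.\,G\,(\lambda x\,y.\,\C{Min}\;x\,p\,(\lambda x'.\,k\,x'\,y)\\
&&\qquad\qquad\quad{}\oplus\C{Pred}\;q\,(\lambda q'.\,\C{Min}\;y\,q'\,(\lambda y'.\,k\,x\,y')))\\[.5ex]
\C{Add}\;K&=&\lambda G\,B.\,G\,(\lambda x\,y.\,K\;G\;(\C{Union}\;B\,(\C{Box}\;x\,y)))\\
\C{Take}\;K&=&\lambda G\,B.\,B\,(\lambda p\,q.\,K\;(\C{Cut}\;p\,q\,G)\;(\C{Left}\;p\,B))\\
\C{Round}\;m\,n\,K&=&\lambda G\,B.\;n\;\C{Add}\;(m\;\C{Take}\;K)\;G\;\C{Empty}
\end{array}
\]
Here \(K:\C{S}\) is a continuation that receives the two downsets. The next lemma is proved in Appendix~\ref{app:terms}.

\begin{lemma}
\label{lem:round}
Let \(G\) represent \(\G\), let \(B:\C{Set}\) be closed, and let \(m,n,r\in\Nat\). There is a family \((G_i,B_i,\G_i)_{i\in I}\) such that \(G_i\) represents \(\G_i\), the sets \(\G_i\) are exactly those reachable from \(\G\) by \(r\) rounds \(\Rightarrow_{m,n}\), and for every closed \(K:\C{S}\),
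\[ \cn{r}\;(\C{Round}\;\cn{m}\;\cn{n})\;K\;G\;B\ \rhd\ \{K\,G_i\,B_i\mid i\in I\}. \]
\end{lemma}

\section{Eliminating Arithmetic from HFL}
\label{sec:elim}

For formulas we take \(V=\data\). The values are the constants \(\beta<\alpha\), with \(\val(\beta)=\beta\), and
\[ \C{Any}\;k=\exists x.\,k\,x,\qquad\C{Min}\;x\,y\,k=k\,x\land k\,y,\qquad\C{Pred}\;x\,k=\exists y\prec x.\,k\,y. \]
This is an implementation of \(\alpha\). The condition on \(\C{Min}\) holds because \(k\) is monotone in the ordered semantics. Define
\[
\begin{array}{rcl}
\C{Leq}\;m\,n&=&(\nu K.\,\C{Round}\;m\,n\,K)\;\C{All}\;\C{Empty},\\
\C{Ex}\;k&=&\exists x.\,(\nu W.\lambda x\,u.\;k\,u\lor\exists y\prec x.\,W\,y\,(\C{Succ}\;u))\;x\;\cn{0}.
\end{array}
\]
These are fixed \(\nu\)-only formulas of \HFLD{}. They do not depend on \(\alpha\).

\begin{lemma}
\label{lem:leq}
In the ordered semantics for any infinite \(\alpha\), \(\C{Leq}\;\cn{m}\;\cn{n}\) denotes \(U\) if \(m\le n\) and \(\emptyset\) otherwise. Moreover, \(\C{Ex}\;k\rhd\{k\,\cn{n}\mid n\in\Nat\}\) for every closed \(k\).
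\end{lemma}

No formula of pure HFL can play the role of \(\C{Leq}\). Its semantic domains are finite, so at any type two distinct Church numerals have the same denotation.

\begin{definition}
The translation \((\cdot)^\circ\) from \HFLDN{} to \HFLD{} replaces the type \(\nat\) by \(\C{N}\) and is given by
\[
\begin{array}{ll}
0^\circ=\cn{0},&(\varphi+1)^\circ=\C{Succ}\;\varphi^\circ,\\
(\varphi_1\le\varphi_2)^\circ=\C{Leq}\;\varphi_1^\circ\,\varphi_2^\circ,\qquad&(\exists n{:}\nat.\varphi)^\circ=\C{Ex}\,(\lambda n.\varphi^\circ).
\end{array}
\]
It commutes with all other constructs.
\end{definition}

\begin{example}
The formula
\[ (\mu F.\lambda i.\,(n\le i\land\langle\mathtt{close}\rangle\TRUE)\lor(i+1\le n\land\langle\mathtt{read}\rangle F\,(i+1)))\;0 \]
says that a file can be read \(n\) times and then closed. Its translation is
\[
\begin{array}{l}
(\mu F.\lambda i.\,(\C{Leq}\;n\,i\land\langle\mathtt{close}\rangle\TRUE)\\
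\qquad\qquad{}\lor(\C{Leq}\;(\C{Succ}\;i)\,n\land\langle\mathtt{read}\rangle F\,(\C{Succ}\;i)))\;\cn{0}.
\end{array}
\]
\end{example}

\begin{theorem}
\label{th:core}
For every \HFLDN{} sentence \(\varphi\), every LTS \(\lts\), and every domain \(\X\) of infinite height, \(\sem{\varphi^\circ}_{\lts,\X}=\sem{\varphi}_{\lts,\X}\).
\end{theorem}

Computable operations can be defined from zero, successor and comparison. This gives our main result on the logic.

\begin{theorem}
\label{th:main}
From an \HFLZ{} sentence \(\varphi\) one can compute an \HFLD{} sentence \(\varphi'\) such that \(\sem{\varphi'}_{\lts,\X}=\sem{\varphi}_\lts\) for every LTS \(\lts\) and every domain \(\X\) of infinite height. If \(\varphi\) is \(\nu\)-only, so is \(\varphi'\). Conversely, from an \HFLD{} sentence one can compute an \HFLZ{} sentence equivalent to it over all domains of height \(\omega\).
\end{theorem}

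Appendix~\ref{app:elim} proves the lemma and both theorems. It follows that every verification problem that has been reduced to \HFLZ{}, including branching-time verification~\cite{WTOK19}, reduces soundly and completely to \HFLD{} over any domain of infinite height.

\section{Linear-Time Temporal Properties}
\label{sec:linear}

The translation above uses conjunction for two purposes: to compute minima, and to start an infinite test on the side while the main computation continues. A single run of a program can do neither. We show how to do without conjunction when the data are natural numbers.

For minima, we represent a number by a nonempty list whose least entry is that number. Let \(V=(\data\to\star\to\star)\to\star\to\star\). The values are
\[ [n_1,\dots,n_l]=\lambda f\,t.\,f\,n_1\,(\cdots(f\,n_l\,t)\cdots)\qquad(l\ge1), \]
with \(\val([n_1,\dots,n_l])=\min_i n_i\). We also write \([x]\) for \(\lambda f\,t.\,f\,x\,t\). Put
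\[
\begin{array}{rcl}
\C{Any}\;k&=&\pick\,(\lambda x.\,k\,[x]),\\
\C{Min}\;v\,w\,k&=&k\,(\lambda f\,t.\,v\,f\,(w\,f\,t)),\\
\C{Pred}\;v\,k&=&v^-\,(\lambda x\,t.\,t)\,(k\,v^-),
\end{array}
\]
where \(v^-\) abbreviates \(\lambda f\,t.\,v\,(\lambda x\,t'.\,\dec\;x\,(\lambda y.\,f\,y\,t'))\,t\).

The term \(\C{Min}\) concatenates its lists. If all entries of \(v\) are positive, \(v^-\) converts to the list of their predecessors, and \(\C{Pred}\;v\,k\) converts to \(k\,v^-\). If some entry is zero, the traversal aborts at the first such entry, and \(\C{Pred}\;v\,k\) converts to \(\unit\). So this is an implementation of \(\omega\) in the program reading.

For tests, the program merely \emph{claims} that \(m\le n\), picks a bound \(N\), and stores \(m,n,N\) in a closure. At each later time \(r\), it replays \(r\) rounds from \(\dn(N,N)\) for every stored claim. A true claim with \(N\ge n\) can pass forever, while a false one fails once \(r>(N+1)^2\). The terms are
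\[
\begin{array}{rcl}
\C{Check}\;m\,n\,x\,r\,t&=&r\;(\C{Round}\;m\,n)\;(\lambda G\,B.\,t)\;(\C{Box}\;[x]\,[x])\;\C{Empty},\\
\C{Claim}\;m\,n\,x\,c&=&\lambda r\,t.\;c\;r\;(\C{Check}\;m\,n\,x\,r\,t),
\end{array}
\]
where \(c:\C{N}\to\star\to\star\) holds the earlier claims.

We use them to simulate \emph{counter machines}. A machine \(M\) has finitely many counters over \(\Nat\), initially zero, an initial state \(q_0\), and finitely many transitions \((q,\mathit{op},q')\). The operation \(\mathit{op}\) is one of the following:
\begin{itemize}
\item an event \(a\), which is output;
\item \(\mathit{inc}_j\), which increments counter \(j\);
\item \(\mathit{dec}_j\), which decrements counter \(j\) and is enabled only if it is positive;
\item \(\mathit{zero}_j\), which is enabled only if counter \(j\) is zero;
\item \(\mathit{guess}_j\), which adds an arbitrary natural number to counter \(j\).
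\end{itemize}
We store counter \(j\) as the difference of two Church numerals \(u_j\) and \(d_j\), both of which only grow.

\begin{definition}
The descent program \(P_M\) has the definition
\[ \mathit{Grow}\;x\,u\,k=k\,u\nd\dec\;x\,(\lambda y.\,\mathit{Grow}\;y\,(\C{Succ}\;u)\,k) \]
and, for each state \(q\), the definition \(F_q\,\widetilde{u}\,\widetilde{d}\,r\,c=c\;r\;t_q\). The term \(t_q\) is the choice, by \(\nd\), among the following terms, one for each transition \((q,\mathit{op},q')\). An empty choice is \(\unit\).
\[
\begin{array}{ll}
a:&\event\ a;\,F_{q'}\{\}\\
\mathit{inc}_j:&F_{q'}\{u_j:=\C{Succ}\;u_j\}\\
\mathit{dec}_j:&\pick\,(\lambda x.\,F_{q'}\{d_j:=\C{Succ}\;d_j,\ c:=\C{Claim}\;(\C{Succ}\;d_j)\,u_j\,x\,c\})\\
\mathit{zero}_j:&\pick\,(\lambda x.\,F_{q'}\{c:=\C{Claim}\;u_j\,d_j\,x\,c\})\\
\mathit{guess}_j:\ &\pick\,(\lambda x.\,\mathit{Grow}\;x\,u_j\,(\lambda u.\,F_{q'}\{u_j:=u\}))
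\end{array}
\]
Here \(F_{q'}\{\cdots\}\) is the call \(F_{q'}\,\widetilde{u}\,\widetilde{d}\,(\C{Succ}\;r)\,c\) with the indicated arguments replaced. The main term is \(F_{q_0}\,\cn{0}\cdots\cn{0}\,(\lambda r\,t.\,t)\).
\end{definition}

The types \(V,\C{Set},\C{S},\C{N}\) have orders \(2,4,5,7\), so \(P_M\) has order \(9\).

\begin{lemma}
\label{lem:sim}
The infinite runs of \(M\) and the infinite reduction sequences of \(P_M\) produce the same event sequences. In particular, \(P_M\) terminates if and only if \(M\) has no infinite run.
\end{lemma}

Recall that \(A\subseteq\Ev^\omega\) is (lightface) \(\Sigma^1_1\) if
\begin{equation}
\label{eq:sigma}
A=\{w\mid\exists z\in\Nat^\omega.\ \forall i\ge1.\ R(w{\restriction}i,\,z{\restriction}i)\}
\end{equation}
for a primitive recursive relation \(R\) on prefixes~\cite{Mos09}.

\begin{theorem}
\label{th:traces}
For \(A\subseteq\Ev^\omega\), the following are equivalent, with effective translations.
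\begin{enumerate}
\item \(A\) is \(\Sigma^1_1\).
\item \(A=\Inf(P)\) for a program \(P\) of the language of~\cite{KTW18} with computable integer operations and predicates.
\item \(A=\Inf(P)\) for a descent program \(P\).
\item \(A=\Inf(P)\) for a descent program \(P\) of order \(9\) in which every infinite reduction sequence produces infinitely many events.
\end{enumerate}
Termination of descent programs is \(\Pi^1_1\)-complete, and remains so at order \(9\).
\end{theorem}

\begin{corollary}
\label{cor:temporal}
(a) The problem \(\Inf(P)\cap L=\emptyset\), for a program \(P\) with computable arithmetic and an \(\omega\)-regular \(L\), many-one reduces to termination of descent programs. (b) For every computable ordinal \(\beta\), some terminating descent program of order \(9\) has a reduction tree of rank greater than \(\beta\).
\end{corollary}

The proofs are in Appendix~\ref{app:linear}. The translation does not preserve finite traces, since a false claim is exposed only after a delay. By Proposition~\ref{prop:safety}, no effective translation could preserve them.

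\section{Dependence on the Height}
\label{sec:height}

Theorem~\ref{th:main} gives the same lower bound for all infinite heights. For \(\nu\)-only formulas we can say exactly what a greater height adds.

\begin{definition}
An instance of \(\Forest_\alpha\) is (an index of) a primitive recursive set \(T\) of finite sequences of pairs of natural numbers. A \emph{solution} consists of a sequence \((z_i,\pi_i)_{i\in\Nat}\) and a map \(h:\Nat\to\alpha\) such that every nonempty finite prefix of the sequence is in \(T\), \(\pi_i\le i\) for all \(i\), and \(h(i)<h(\pi_i)\) whenever \(\pi_i<i\). The problem asks whether a solution exists.
\end{definition}

The numbers \(\pi_i\) describe a forest: node \(i\) is a root if \(\pi_i=i\), and a child of \(\pi_i\) otherwise. The map \(h\) witnesses that the forest has height at most \(\alpha\).

\begin{theorem}
\label{th:height}
Fix a domain \(\X\) of height \(\alpha\).
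\begin{enumerate}
\item If \(\alpha\) is finite, \HFLD{} model checking over \(\X\) is decidable.
\item If \(\alpha\) is infinite, validity over \(\X\) of \(\nu\)-only \HFLD{} sentences is many-one equivalent to \(\Forest_\alpha\), by reductions independent of \(\X\).
\item This problem is \(\Sigma^1_1\)-complete if \(\alpha\) is an infinite computable ordinal, and \(\Sigma^1_2\)-complete if \(\alpha\) is uncountable.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:harder}
Deciding whether a \(\nu\)-only \HFLD{} sentence without modal operators is false over all domains is \(\Pi^1_2\)-complete. Deciding whether such a sentence of \HFLDN{} is false over \((\Nat,<)\) is in \(\Pi^1_1\).
\end{corollary}

See Appendix~\ref{app:height} for the proofs. The falsity of a \(\nu\)-only sentence says that the player who resolves conjunctions can force the evaluation to end in failure, whatever data and disjuncts the opponent chooses. The first problem in the corollary is thus the size-change question for higher-order termination games. It is strictly harder than the concrete question with arithmetic.

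\section{Related Work}
\label{sec:related}

HFL is due to Viswanathan and Viswanathan~\cite{VV04}. Kobayashi et al.~\cite{KTW18} introduced \HFLZ{}, noted that the integers may be replaced by other data, and considered whether their reductions lead to harder problems than the original ones. Tsukada~\cite{Tsukada20} studied that question by comparing the recursion-theoretic hardness of branching-time verification with that of several logics used for it. Those results take arithmetic as given, whereas ours ask how little structure on data is needed to recover it. The definability of addition and multiplication from the successor in HFL is standard; see Kori et al.~\cite{KTK21}.

The size-change principle is due to Lee, Jones and Ben-Amram~\cite{LJB01}. Sereni and Jones~\cite{SJ05} and Jones and Bohr~\cite{JB08} extended it to sound analyses of higher-order programs. Ben-Amram~\cite{BA08} showed that the first-order problem becomes undecidable with difference constraints, which allow values to grow by bounded amounts. Our data cannot be incremented. Termination with unbounded nondeterministic choice and full arithmetic is classically \(\Pi^1_1\)-complete; see Apt and Plotkin~\cite{AP86}. Theorem~\ref{th:traces} reaches the same degree with decrements alone.

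The idea that a process which can lose something only finitely often must eventually be exact comes from the undecidability proofs for lossy channel systems by Abdulla and Jonsson~\cite{AJ96} and for lossy counter machines by Mayr~\cite{Mayr03}. Those machines can write to a channel or increment a counter. In Section~\ref{sec:warm}, the object that suffers losses is a downset stored in a closure, and we use it as a reusable comparison test. The inability of simply-typed terms to compare Church numerals is classical~\cite{FLO83}. The \(\Sigma^1_2\) lower bound uses Shoenfield's idea of guessing a real together with an ordinal ranking of a tree~\cite{Mos09}.

Some restricted combinations of higher types with infinite data or counters are decidable. Cathcart Burn et al.~\cite{CORW21} obtain a decidable class of higher-order Horn clauses over well-quasi-orders by restricting types. Barozzini et al.~\cite{BCCP} decide boundedness properties of \emph{safe} recursion schemes. Our programs are not safe: a closure such as \(\C{Cut}\;p\,q\,G\) captures values of lower order than its own.

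\section{Conclusion}
\label{sec:conc}

Adding well-founded descent of infinite height to HFL yields all of computable arithmetic. Likewise, higher-order programs that only pick and decrement natural numbers have all the infinite behaviors of programs with arithmetic. A decidable liveness checker that combines the two kinds of information must therefore approximate, or restrict the programs it accepts.

We have not minimized the order \(9\) in Theorem~\ref{th:traces}. That theorem concerns natural numbers only, because replaying rounds relies on the finite bound in Lemma~\ref{lem:process}(c). For formulas with least fixpoints over domains of height greater than \(\omega\), we have proved only lower bounds.

\begin{thebibliography}{99}
\bibitem{AJ96} Abdulla, P.A., Jonsson, B.: Undecidable verification problems for programs with unreliable channels. Inf. Comput. 130(1) (1996)
\bibitem{AP86} Apt, K.R., Plotkin, G.D.: Countable nondeterminism and random assignment. J. ACM 33(4) (1986)
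\bibitem{BCCP} Barozzini, D., Clemente, L., Colcombet, T., Parys, P.: Cost automata, safe schemes, and downward closures. In: ICALP (2020). Full version: arXiv:2004.12187
\bibitem{BA08} Ben-Amram, A.M.: Size-change termination with difference constraints. ACM Trans. Program. Lang. Syst. 30(3) (2008)
\bibitem{CORW21} Cathcart Burn, T., Ong, C.H.L., Ramsay, S.J., Wagner, D.: Initial limit Datalog: a new extensible class of decidable constrained Horn clauses. In: LICS (2021)
\bibitem{FLO83} Fortune, S., Leivant, D., O'Donnell, M.: The expressiveness of simple and second-order type structures. J. ACM 30(1) (1983)
\bibitem{JB08} Jones, N.D., Bohr, N.: Call-by-value termination in the untyped \(\lambda\)-calculus. Log. Methods Comput. Sci. 4(1) (2008)
\bibitem{KTW18} Kobayashi, N., Tsukada, T., Watanabe, K.: Higher-order program verification via HFL model checking. In: ESOP (2018). Full version: arXiv:1710.08614
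\bibitem{KTK21} Kori, M., Tsukada, T., Kobayashi, N.: A cyclic proof system for HFL\(_{\mathbb{N}}\). In: CSL (2021)
\bibitem{LJB01} Lee, C.S., Jones, N.D., Ben-Amram, A.M.: The size-change principle for program termination. In: POPL (2001)
\bibitem{Mat93} Matiyasevich, Y.: Hilbert's Tenth Problem. MIT Press (1993)
\bibitem{Mayr03} Mayr, R.: Undecidable problems in unreliable computations. Theor. Comput. Sci. 297 (2003)
\bibitem{Minsky67} Minsky, M.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)
\bibitem{Mos09} Moschovakis, Y.N.: Descriptive Set Theory, 2nd edn. AMS (2009)
\bibitem{Ong06} Ong, C.H.L.: On model-checking trees generated by higher-order recursion schemes. In: LICS (2006)
\bibitem{SJ05} Sereni, D., Jones, N.D.: Termination analysis of higher-order functional programs. In: APLAS (2005)
\bibitem{Tsukada20} Tsukada, T.: On computability of logical approaches to branching-time property verification of programs. In: LICS (2020)
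\bibitem{VV04} Viswanathan, M., Viswanathan, R.: A higher order modal fixed point logic. In: CONCUR (2004)
\bibitem{WTOK19} Watanabe, K., Tsukada, T., Oshikawa, H., Kobayashi, N.: Reduction from branching-time property verification of higher-order programs to HFL validity checking. In: PEPM (2019)
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:logic}}
\label{app:logic}

We repeatedly compare two interpretations over the same LTS. Let \(R_\bullet\) be equality on \(2^U\), and suppose that relations are given for the other base types. Extend them by letting \(f\mathrel{R_{\sigma\to\tau}}g\) hold if \(a\mathrel{R_\sigma}b\) implies \(f(a)\mathrel{R_\tau}g(b)\).

\begin{lemma}
\label{lem:logrel}
Every construct of pure HFL preserves the property that related valuations give related denotations.
\end{lemma}
\begin{proof}
Only fixpoints need an argument. If \(a_i\mathrel{R_\tau}b_i\) for all \(i\) in a possibly empty index set, then the joins of the two families are related, and so are their meets. This is clear for \(\bullet\), and follows for \(\sigma\to\tau\) because joins and meets are pointwise. Now let \(f\mathrel{R_{\tau\to\tau}}g\). By transfinite induction, the iterates of \(f\) and \(g\) from the least elements are related at every ordinal. At a sufficiently large ordinal they are the least fixpoints. Greatest fixpoints are dual.
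\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:rank}]
Let \(R_\nat\) be equality, and let \(R_\data\) relate \(x\in\X\) to \(\rk(x)\). We show by induction on formulas that related valuations give related denotations. The arithmetic cases are immediate, so by Lemma~\ref{lem:logrel} only the data quantifiers remain.

Let \(f:\X\to2^U\) and \(g:\alpha\to2^U\) be the two denotations of the body, as functions of the bound variable. Then \(f(y)=g(\rk(y))\) by induction, and \(g\) is monotone. Each \(y\prec x\) has \(\rk(y)<\rk(x)\), and each \(\beta<\rk(x)\) satisfies \(\beta\le\rk(y)\) for some \(y\prec x\). Hence \(\bigcup_{y\prec x}f(y)=\bigcup_{\beta<\rk(x)}g(\beta)\). In the same way, \(\bigcup_{y\in\X}f(y)=\bigcup_{\beta<\alpha}g(\beta)\).
\qed
\end{proof}

\section{Proofs for Section~\ref{sec:terms}}
\label{app:terms}

\begin{proof}[of Lemma~\ref{lem:round}]
We first check the operations on sets, writing \(p,q\) both for values and for their images under \(\val\). In each case, (\ref{eq:comp}) and Definition~\ref{def:impl} show that the term applied to \(k\) has outcomes \(k\,v\,w\), with \((v,w)\) ranging over a set independent of \(k\). It remains to compute the image of that set.
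\begin{itemize}
\item \(\C{Empty}\) gives \(\emptyset\), \(\C{All}\) gives \(\alpha\times\alpha\), and \(\C{Union}\) gives the union.
\item \(\C{Box}\;p\,q\) gives \(\{(\min(x,p),\min(y,q))\mid x,y<\alpha\}=\dn(p,q)\).
\item \(\C{Left}\;p\,G\) gives \(\{(\min(x,p'),y)\mid(x,y)\in\G,\ p'\in\val(Z_p)\}\). This is contained in \(\mathit{left}_p(\G)\), because \(\G\) is a downset and \(p'<p\). It contains each \((x,y)\in\mathit{left}_p(\G)\), because some \(p'\in\val(Z_p)\) satisfies \(p'\ge x\).
\item For \(\C{Cut}\;p\,q\,G\), the same reasoning shows that the two alternatives give \(\{(x,y)\in\G\mid x\le p\}\) and \(\{(x,y)\in\G\mid y<q\}\). Their union is \(\mathit{cut}_{p,q}(\G)\).
\end{itemize}

Say that a closed term \(f:\C{S}\to\C{S}\) \emph{realizes} a relation on pairs of downsets if the following holds. Whenever \((G,B)\) represents \((\G,\B)\) componentwise, there are terms \((G_i,B_i)\) representing pairs \((\G_i,\B_i)\), for \(i\in I\), such that these pairs are exactly the successors of \((\G,\B)\), and \(f\,K\,G\,B\rhd\{K\,G_i\,B_i\mid i\in I\}\) for all closed \(K\).

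By the computations above, \(\C{Add}\) and \(\C{Take}\) realize the add and take moves. The term \(\lambda K.K\) realizes the identity. If \(f\) and \(g\) realize two relations, then by (\ref{eq:comp}) the term \(\lambda K.f\,(g\,K)\) realizes the first followed by the second. Since \(\C{Round}\;\cn{m}\,\cn{n}\,K\,G\,B\) converts to \(\C{Add}^n(\C{Take}^m\,K)\;G\;\C{Empty}\), the lemma holds for \(r=1\). The case \(r=0\) is trivial, and the general case follows by induction on \(r\), using (\ref{eq:comp}) again.
\qed
\end{proof}

\section{Proofs for Section~\ref{sec:elim}}
\label{app:elim}

\begin{proof}[of Lemma~\ref{lem:leq}]
For a downset \(\G\), let \(\widehat{\G}\in\D_{\C{Set}}\) map \(k\) to \(\bigcup_{(x,y)\in\G}k\,x\,y\). Since all semantic elements are available as constants, a term represents \(\G\) exactly when it denotes \(\widehat{\G}\). Let \(\Phi=\sem{\C{Round}\;\cn{m}\,\cn{n}}\), and let \(K^*\) be its greatest fixpoint.

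Suppose \(m\le n\), and put \(a=\widehat{\dn A_n}\). Define \(K_0\,g\,b=U\) if \(g\sqsupseteq a\), and \(K_0\,g\,b=\emptyset\) otherwise. This function is monotone. By Lemma~\ref{lem:process}(a) and Lemma~\ref{lem:round} with \(r=1\), for every \(b\) there are a downset \(\G'\supseteq A_n\) and an element \(b'\) with
\[ \Phi\,K_0\,a\,b\ \supseteq\ K_0\,\widehat{\G'}\,b'\ =\ U. \]
By monotonicity, \(\Phi\,K_0\,g\,b=U\) for all \(g\sqsupseteq a\). Thus \(K_0\sqsubseteq\Phi\,K_0\), and so \(K_0\sqsubseteq K^*\). As \(\sem{\C{All}}\sqsupseteq a\), the formula \(\C{Leq}\;\cn{m}\,\cn{n}\) denotes \(U\).

Suppose \(m>n\). If a state \(s\) belongs to \(K^*\,\widehat{\G}\,b=\Phi\,K^*\,\widehat{\G}\,b\), then Lemma~\ref{lem:round} gives \(\G'\) and \(b'\) with \(\G\Rightarrow_{m,n}\G'\) and \(s\in K^*\,\widehat{\G'}\,b'\). A state satisfying \(\C{Leq}\;\cn{m}\,\cn{n}\) would therefore yield an infinite sequence of rounds, contrary to Lemma~\ref{lem:process}(c).

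Finally, let \(W\) be the fixpoint in \(\C{Ex}\;k\). The fixpoint equation and induction on \(\beta<\alpha\) give, for all \(u\in\Nat\),
\[ W\,\beta\,\cn{u}=\textstyle\bigcup\{k\;\cn{u+i}\mid i\in\Nat,\ i\le\beta\}. \]
Since \(\alpha\) is infinite, the union over all \(\beta\) at \(u=0\) is \(\bigcup_{i\in\Nat}k\,\cn{i}\).
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:core}]
By Lemma~\ref{lem:rank}, we may use the ordered semantics for both sentences. Let \(R_\data\) be equality, and let \(R_\nat\) relate \(n\) to \(\sem{\cn{n}}\in\D_{\C{N}}\). By induction on \(\psi\), related valuations give related denotations of \(\psi\) and \(\psi^\circ\). Pure HFL is covered by Lemma~\ref{lem:logrel}, and comparison and \(\exists n{:}\nat\) by Lemma~\ref{lem:leq}. Zero, successor and the data quantifiers are immediate.
\qed
\end{proof}

\begin{lemma}
\label{lem:re}
For each recursively enumerable relation on \(\Nat\), one can compute a \(\nu\)-only \HFLDN{} formula, without data or modal operators, that denotes \(U\) where the relation holds and \(\emptyset\) elsewhere.
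\end{lemma}
\begin{proof}
Equality is the conjunction of two comparisons. With all quantifiers ranging over \(\nat\), let
\[
\begin{array}{rcl}
\mathit{plus}&=&\nu P.\lambda x\,y\,z.\,(x=0\land y=z)\\
&&\qquad{}\lor\exists x'z'.\,(x=x'+1\land z=z'+1\land P\,x'\,y\,z'),\\
\mathit{times}&=&\nu P.\lambda x\,y\,z.\,(x=0\land z=0)\\
&&\qquad{}\lor\exists x'w.\,(x=x'+1\land P\,x'\,y\,w\land\mathit{plus}\;w\,y\,z).
\end{array}
\]
By induction on \(x\), these denote the graphs of addition and multiplication. Every recursively enumerable relation is effectively Diophantine~\cite{Mat93}, hence definable from these graphs, numerals and equality by \(\land\) and \(\exists\).
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Code integers by natural numbers through a computable bijection, and replace the integer type by \(\nat\). Maximal integer expressions occur only in atoms \(p(e_1,\dots,e_k)\) and as arguments in applications \(\psi\,e\). An atom is a computable relation on the codes of its variables, and we replace it using Lemma~\ref{lem:re}. We replace \(\psi\,e\) by \(\lambda\widetilde{y}.\,\exists z{:}\nat.\,(E\land\psi\,z\,\widetilde{y})\), where \(E\) defines the computable relation ``\(z\) codes the value of \(e\)''. These steps preserve denotations up to the coding and introduce no \(\mu\). Now apply Theorem~\ref{th:core}.

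For the converse, Lemma~\ref{lem:rank} lets us assume \(\X=(\Nat,<)\). Replace \(\data\) by the integer type, \(\exists x.\psi\) by \(\exists x.(0\le x\land\psi)\), and \(\exists y\prec x.\psi\) by \(\exists y.(0\le y\land y<x\land\psi)\). An integer quantifier \(\exists x.\psi\) is expressed in \HFLZ{} by \((\mu Y.\lambda x.\,\psi\lor Y(x-1)\lor Y(x+1))\,0\)~\cite{KTW18}. Correctness follows by induction from Lemma~\ref{lem:logrel}, relating each natural number to itself as an integer.
\qed
\end{proof}

\section{Proofs for Section~\ref{sec:linear}}
\label{app:linear}

\begin{proof}[of Lemma~\ref{lem:sim}]
A \emph{pseudo-run} is a path of transitions from \(q_0\), with an amount attached to each \(\mathit{guess}\) step and a bound \(N\in\Nat\) attached to each \(\mathit{dec}\) or \(\mathit{zero}\) step. Enabledness is ignored. At any point, let \(u_j\) be the total amount added to counter \(j\) so far, and \(d_j\) the number of its decrements. A \(\mathit{dec}_j\) step \emph{claims} \(d_j+1\le u_j\), and a \(\mathit{zero}_j\) step claims \(u_j\le d_j\), for the values before the step. By induction on the length, a pseudo-run is a run of \(M\) exactly when all its claims are true, and then counter \(j\) holds \(u_j-d_j\).

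Let \(\varrho\) be a pseudo-run of finite length \(r\) ending in \(q\). Let \(c_\varrho\) be obtained from \(\lambda r\,t.\,t\) by applying \(\C{Claim}\;\cn{m}\,\cn{n}\,N\) for each claim \(m\le n\) with bound \(N\), in order. Let \(C(\varrho)\) be the call of \(F_q\) on the numerals \(\cn{u_j},\cn{d_j},\cn{r}\) and on \(c_\varrho\). Say that \(\varrho\) \emph{passes} if, for each of its claims, \(r\) rounds \(\Rightarrow_{m,n}\) are possible from \(\dn(N,N)\).

The term \(\C{Box}\;[N]\,[N]\) represents \(\dn(N,N)\). So by Lemma~\ref{lem:round}, the outcomes of \(\C{Check}\;\cn{m}\,\cn{n}\,N\,\cn{r}\,t\) are \(\{t\}\) if those \(r\) rounds are possible, and \(\emptyset\) otherwise. By (\ref{eq:comp}) and induction on the number of claims, \(c_\varrho\,\cn{r}\,t\rhd\{t\}\) if \(\varrho\) passes, and \(c_\varrho\,\cn{r}\,t\rhd\emptyset\) otherwise. Also, induction on \(N\) gives \(\mathit{Grow}\;N\,\cn{u}\,k\rhd\{k\;\cn{u+i}\mid i\le N\}\). Inspecting \(t_q\), we obtain two facts.
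\begin{itemize}
\item If \(\varrho\) does not pass, \(C(\varrho)\) has no infinite reduction sequence.
\item If \(\varrho\) passes, then for every one-step extension \(\varrho'\) of \(\varrho\), \(C(\varrho)\) reduces to \(C(\varrho')\) in at least one step, producing exactly the event of the new transition, if it has one. Every infinite reduction sequence from \(C(\varrho)\) begins in this way.
\end{itemize}
The main term is \(C\) of the empty pseudo-run. Hence the infinite reduction sequences of \(P_M\) produce the same event sequences as the infinite pseudo-runs all of whose finite prefixes pass.

Such a pseudo-run contains no false claim. Indeed, a false claim with bound \(N\) would belong to a prefix of length greater than \((N+1)^2\), which does not pass by Lemma~\ref{lem:process}(c). So the pseudo-run is a run. Conversely, given an infinite run, attach the bound \(N=n\) to each claim \(m\le n\). Since \(A_n\subseteq\dn(n,n)\), every prefix passes by Lemma~\ref{lem:process}(a).
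\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:traces}]
The implication (4)\(\Rightarrow\)(3) is trivial, and (3)\(\Rightarrow\)(2) was noted in Section~\ref{sec:lang}. For (2)\(\Rightarrow\)(1), \(w\in\Inf(P)\) says that there is a sequence of terms forming a reduction sequence that produces \(w\). The condition on that sequence is arithmetical.

For (1)\(\Rightarrow\)(4), let \(A\) be given by (\ref{eq:sigma}). Counter machines compute all computable functions~\cite{Minsky67}, so we can build a machine \(M\) that stores codes of \(w{\restriction}i\) and \(z{\restriction}i\) and repeats the following. It chooses the next letter of \(w\), guesses the next entry of \(z\) in one step, and decides \(R\) on the extended prefixes by a halting computation. If \(R\) fails, it stops; otherwise it outputs the letter. Every infinite run of \(M\) has an infinite output, and these outputs form \(A\). By Lemma~\ref{lem:sim}, \(P_M\) is as required.

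Termination is \(\Pi^1_1\) by its definition. The program just constructed terminates exactly when \(A=\emptyset\). Taking \(R\) to say that \(z{\restriction}i\) lies in a given primitive recursive tree, we obtain a reduction from well-foundedness of such trees, which is \(\Pi^1_1\)-complete~\cite{Mos09}.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:temporal}]
(a) The set \(\Inf(P)\cap L\) is \(\Sigma^1_1\), uniformly in \(P\) and \(L\). The program given for it by Theorem~\ref{th:traces}(4) terminates exactly when the set is empty.

(b) The rank of a reduction tree is at most \(\beta\) exactly when there is a map from its nodes to a fixed computable well-order of type \(\beta+1\) that decreases along edges. This condition is \(\Sigma^1_1\). If it held for all terminating programs of order \(9\), their termination problem would be both \(\Sigma^1_1\) and \(\Pi^1_1\)-complete, which is impossible.
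\qed
\end{proof}

\section{Proofs for Section~\ref{sec:height}}
\label{app:height}

Part~1 of Theorem~\ref{th:height} follows from Lemma~\ref{lem:rank}, because all domains of the ordered semantics are then finite. For the rest, Lemma~\ref{lem:rank} lets us use the standard semantics over \((\alpha,<)\) and the one-state LTS. We identify \(\D_\bullet\) with the two truth values.

\subsection{From Forests to Formulas}
Let \(\alpha\) be infinite and \(T\) an instance. Let \(\mathit{Step}(s,i,\pi,s')\) say that \(s\) codes a sequence of length \(i\), that \(\pi\le i\), and that \(s'\) codes a member of \(T\) extending that sequence by one pair \((z,\pi)\). By Lemma~\ref{lem:re}, this relation has a \(\nu\)-only definition. With \(g:\nat\to(\data\to\bullet)\to\bullet\), define
\[
\begin{array}{l}
\Psi=\nu Z.\lambda s\,i\,g.\ \exists\pi{:}\nat.\,\exists s'{:}\nat.\ \mathit{Step}(s,i,\pi,s')\land{}\\
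\qquad\quad\bigl((\pi=i\land\exists y.\,Z\,s'\,(i+1)\,g_y)\\
\qquad\quad\ {}\lor(\pi+1\le i\land g\;\pi\;(\lambda x.\,\exists y\prec x.\,Z\,s'\,(i+1)\,g_y))\bigr),
\end{array}
\]
where \(g_y\) abbreviates \(\lambda j\,k.\,(j=i\land k\,y)\lor g\,j\,k\). Let \(\varphi_T=\Psi\;s_0\;0\;(\lambda j\,k.\,\FALSE)\), where \(s_0\) codes the empty sequence.

For \(h:\{0,\dots,i-1\}\to\alpha\), let \(\widehat{h}\,j\,k\) be \(k\,(h(j))\) if \(j<i\), and false otherwise. If \(g=\widehat{h}\), then \(g_y=\widehat{h'}\), where \(h'\) extends \(h\) by \(h'(i)=y\). So if \(\Psi\) holds at \((s,i,\widehat{h})\), it also holds at some \((s',i+1,\widehat{h'})\) with \(\mathit{Step}(s,i,\pi,s')\), and with \(h'(i)<h(\pi)\) if \(\pi<i\). When \(\varphi_T\) is valid, repeating this produces a solution.

Conversely, take a solution, and let \(s_i\) code its prefix of length \(i\). The least monotone predicate that holds at all triples \((s_i,i,\widehat{h{\restriction}i})\) is a post-fixpoint of the body of \(\Psi\). Hence \(\varphi_T\) is valid. By Theorem~\ref{th:core}, \(T\mapsto\varphi_T^\circ\) is the required reduction.

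\subsection{From Formulas to Forests}
In this subsection \(\alpha\) is any nonzero ordinal. Formulas are \(\nu\)-only \HFLD{} formulas without modal operators, possibly containing constants \(\beta<\alpha\). A \emph{derivation} is a possibly infinite tree of sentences, not containing \(\FALSE\), whose nodes have the following children:
\begin{itemize}
\item \(\TRUE\) has none;
\item \(\psi_1\land\psi_2\) has both conjuncts, and \(\psi_1\lor\psi_2\) has one disjunct;
\item \(\exists y.\psi\) has \([\gamma/y]\psi\) for one \(\gamma<\alpha\), and \(\exists y\prec\beta.\psi\) has \([\gamma/y]\psi\) for one \(\gamma<\beta\);
\item \((\lambda X.\psi)\,\chi\,\widetilde{\chi}\) has \(([\chi/X]\psi)\,\widetilde{\chi}\), and \((\nu X.\psi)\,\widetilde{\chi}\) has \(([\nu X.\psi/X]\psi)\,\widetilde{\chi}\).
\end{itemize}

\begin{lemma}
\label{lem:deriv}
Such a sentence is valid if and only if it is the root of a derivation.
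\end{lemma}
\begin{proof}
A valid sentence can always be given valid children, which proves one direction.

For the other, define a relation \(d\lhd\psi\) between semantic elements and closed formulas of the same type. At \(\bullet\), it means that \(d\) is true if \(\psi\) has a derivation. At \(\data\), it means that \(\psi\) is the constant \(d\). At \(\sigma\to\tau\), it means that \(e\lhd\chi\) implies \(d(e)\lhd\psi\,\chi\). By induction on \(\tau\), the set \(\{d\in\D_\tau\mid d\lhd\psi\}\) is upward closed and closed under arbitrary meets. By the last clause for derivations, if \(\psi'\) is the contractum of a \(\beta\)-redex \(\psi\) or the unfolding of a \(\nu\)-formula \(\psi\), then \(d\lhd\psi'\) implies \(d\lhd\psi\).

We show \(\sem{\psi}(\rho)\lhd\theta\psi\) by induction on \(\psi\), for all valuations \(\rho\) and closed substitutions \(\theta\) related by \(\lhd\) at each variable. Constants, connectives and quantifiers follow from the corresponding clauses for derivations. Variables and applications are immediate, and abstractions use the property of \(\beta\)-redexes.

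For \(\psi=\nu X.\chi\), let \(d_0\) be the least element with \(d_0\lhd\theta\psi\), and let \(d_1=\sem{\chi}(\rho[X\mapsto d_0])\). By induction, \(d_1\) is related to the unfolding of \(\theta\psi\), and hence to \(\theta\psi\). Thus \(d_0\sqsubseteq d_1\), so \(d_0\) is a post-fixpoint and \(d_0\sqsubseteq\sem{\psi}(\rho)\). Upward closure gives \(\sem{\psi}(\rho)\lhd\theta\psi\).
\qed
\end{proof}

Given a sentence \(\varphi\) without constants, build a derivation symbolically in breadth-first order, using a queue that initially holds \(\varphi\). Stage \(i\) removes the first sentence and appends its children, and does nothing if the queue is empty. At a disjunction, the parity of \(z_i\) selects the disjunct. At a quantifier, the witness is a new symbol \(c_i\). We prescribe \(\pi_i=j\) if the sentence removed has the form \(\exists y\prec c_j.\psi\), in which case \(j<i\). In all other cases we prescribe \(\pi_i=i\).

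Let \(T_\varphi\) consist of the finite sequences of pairs \((z_i,\pi_i)\) in which each \(\pi_i\) is as prescribed and no stage removes \(\FALSE\). This set is primitive recursive, uniformly in \(\varphi\). A solution yields a derivation, by replacing each \(c_i\) with \(h(i)\). A derivation yields a solution, by letting \(h(i)\) be the witness chosen at stage \(i\), or \(0\) if there is none. By Lemma~\ref{lem:deriv}, \(\varphi\) is valid exactly when \(T_\varphi\) has a solution. This proves part~2 of Theorem~\ref{th:height}.

\subsection{Complexity of the Forest Problem}
Let \(\alpha\) be infinite and computable. Then \(h\) can be coded as a function into a computable well-order on \(\Nat\), so \(\Forest_\alpha\) is \(\Sigma^1_1\). Instances that force \(\pi_i=i\) for all \(i\) express that a primitive recursive tree has an infinite branch. Hence the problem is \(\Sigma^1_1\)-hard.

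Let \(\alpha\) be uncountable. A countable well-founded forest has countable height, so \(h\) exists exactly when the forest has no infinite branch. That condition is \(\Pi^1_1\), and therefore \(\Forest_\alpha\) is \(\Sigma^1_2\).

For hardness, we use the following normal form~\cite{Mos09}. For each \(\Sigma^1_2\) set \(E\subseteq\Nat\) there is a primitive recursive relation \(R\) such that each
\[ S_{e,z}=\{\sigma\in\Nat^*\mid R(e,\,z{\restriction}|\sigma|,\,\sigma)\} \]
is a tree, and \(e\in E\) if and only if \(S_{e,z}\) is well founded for some \(z\in\Nat^\omega\).

Enumerate \(\Nat^*\) primitive recursively and without repetition as \(\sigma_0,\sigma_1,\dots\), listing each sequence after its proper prefixes. Then \(|\sigma_i|\le i\). Let \(T_e\) require \(\pi_i\) to be the index of the parent of \(\sigma_i\) if \(\sigma_i\) is a nonempty member of \(S_{e,z}\), and \(\pi_i=i\) otherwise. This requirement depends only on \(z_0,\dots,z_{i-1}\). The resulting forest is \(S_{e,z}\) together with isolated nodes. So \(T_e\) has a solution exactly when \(e\in E\), which completes the proof of Theorem~\ref{th:height}.

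\begin{proof}[of Corollary~\ref{cor:harder}]
A sentence \(\varphi\) is valid over some domain exactly when \(T_\varphi\) has a solution for some \(\alpha\). As forests are countable, this holds exactly when it has one for \(\alpha=\omega_1\), that is, when \(\varphi\) is valid over \(\omega_1\). The first claim now follows from Theorem~\ref{th:height} by complementation. The second follows from Theorem~\ref{th:core} and the case \(\alpha=\omega\) of Theorem~\ref{th:height}.
\qed
\end{proof}

\end{document}
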